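\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\pp}{\mathscr{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\begin{document}
\title{Proximal splitting with nonvanishing errors:\\ exact error floors and an exponential gain from randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study composite problems whose gradients carry a nonvanishing error of norm at most $\delta$, and ask how many gradients are needed to return a point with residual at most $K\delta$. For convex problems in dimension $n$ with fixed regularity constants, we determine this number up to polynomial equivalence for every $K\notin\{1,2\}$. If $K>2$ it is a constant. If $K<1$ the task is impossible. If $1<K<2$ it is $\min\{2^n,1/\beta\}^{\Theta(1)}$, where $\beta$ is the allowed failure probability. In particular, deterministic methods need exponentially many gradients to get below $2\delta$, even for smooth strongly convex functions of bounded condition number. A new randomized method gets arbitrarily close to $\delta$, with any prescribed confidence, using a number of gradients independent of the dimension. We also show that the deterministic floor stays at $2\delta$ when both parts of the objective are nonconvex.
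\end{abstract}

\section{Introduction}
We consider composite problems
\begin{equation}\label{eq.prob}
\text{minimize}\quad \Phi(x):=f(x)+h(x),\qquad x\in\Xc,
\end{equation}
where $\Xc\subset\reals^n$ is compact and convex, $f$ has an $L$-Lipschitz gradient on $\Xc$, and $h$ is lower semicontinuous (lsc). The only access to $f$ is through approximate gradients $G(x)$ satisfying
\begin{equation}\label{eq.err}
\norm{G(x)-\nabla f(x)}\le\delta .
\end{equation}
The error level $\delta>0$ is fixed, and the errors need not average out.

Sra~\cite{sra}, building on Solodov~\cite{solodov}, analyzed proximal splitting under such errors for convex $h$. His main theorem states that \emph{some} limit point has a residual of at most a constant times the error level. It does not say which point this is, and the true residual of a candidate cannot be observed. This leaves a basic question: \emph{for which $K$ can an algorithm actually return a point with residual at most $K\delta$, and at what cost?}

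One might expect convexity to make this question easy. For an unconstrained strongly convex quadratic, the average of the inexact gradient iterates has gradient norm at most $\delta+o(1)$. General convex functions behave very differently. Table~\ref{tab} summarizes our main result, Theorem~\ref{thm.main}.

\begin{table}[h]\centering\small
\begin{tabular}{c|c|c}
Target residual $K\delta$ & Deterministic & Failure probability $\beta\le1/4$\\\hline
$K>2$ & $O(1)$ & $O(1)$\\
$1<K<2$ & $2^{\Theta(n)}$ & $\min\{2^n,1/\beta\}^{\Theta(1)}$\\
$K<1$ & impossible & impossible
\end{tabular}
\caption{\small Number of gradients needed for convex problems. The constant $K$ and sufficiently large regularity constants are held fixed. The lower bounds hold for smooth strongly convex $f$ and $h\equiv0$.}\label{tab}
\end{table}

The middle row is the main contribution, and it rests on two constructions. The first is a randomized method that finds a proximal step along which an \emph{unobserved} convex function hardly decreases. The second hides a Brouwer fixed-point problem in the errors of a strongly convex problem. Together they show that randomization gives an exponential saving in smooth strongly convex minimization. They also show that confidence costs a power of $1/\beta$, in place of the usual $\log(1/\beta)$. Our method for the first row allows nonconvex $f$ and $h$. It therefore gives the optimal deterministic floor for the extension to nonconvex regularizers proposed in~\cite{sra}.

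Earlier work on inexact convex optimization mostly bounds the objective gap~\cite{daspremont,devolder,sangsiri}. For the gradient norm, stopping rules based on the observed gradient give a fixed multiple of $\delta$~\cite{stonyakin}, and the asymptotic bias of particular iterations is bounded in~\cite{tadic,bolte}. Nonconvex regularizers are treated in~\cite{mordukhovich} under summability conditions on the errors. These works do not determine the least multiple of $\delta$ that an efficient algorithm can guarantee.

With exact gradients, randomization does not improve the classical high-dimensional rates for minimizing a single convex function~\cite{nemirovski,woodworth}. Separations are known for Goldstein stationarity of \emph{nonsmooth nonconvex} functions~\cite{jordan}, and these were recently made exponential~\cite{kornowski,ding}. The closest to our lower bound is that of Ding and Yuan~\cite{ding}, who also reduce from fixed-point computation. The hardness of fixed points is itself known~\cite{hirsch,rubinstein}. What is new here is that it survives smoothness, strong convexity and bounded conditioning, up to the sharp constant~$2$.

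\section{The framework}
Let $g$ equal $h$ on $\Xc$ and $+\infty$ elsewhere. Write $\Phi=f+g$, and fix $x^0$ with $g(x^0)<\infty$. The proximity operator is
\[
\pp_\eta^g(y):=\argmin_x\ \bigl(g(x)+\tfrac1{2\eta}\norm{x-y}^2\bigr).
\]
It has nonempty values, and for convex $g$ it is single-valued and nonexpansive.

\begin{defn}[Residual]
The residual of $x$ is $\sigma(x):=\dist(0,\nabla f(x)+\partial g(x))$, where $\partial$ is the Fr\'echet subdifferential.
\end{defn}

For convex $g$, the proximal residual $\rho(x):=x-\pp_1^g(x-\nabla f(x))$ of~\cite{sra} satisfies $\norm{\rho(x)}\le\sigma(x)$, by nonexpansivity. We prove upper bounds for $\sigma$ and lower bounds for $\norm\rho$, so Table~\ref{tab} holds for both.

An algorithm knows $g$, $x^0$, $\delta$ and the regularity constants. Its cost is the worst-case number of queries to an oracle satisfying~\eqref{eq.err}. Other computation is free, and values of $f$ are unavailable. The function $f$ is fixed before the run. Our upper bounds allow the oracle to be discontinuous and to depend on the past. Our lower bounds use a fixed Lipschitz map $G$.

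\begin{defn}[Convex instance]
Let $D$ be the diameter of $\Xc$. A \emph{convex instance of size} $R\ge1$ is one in which $f$ and $h$ are convex, $\Phi$ is finite and $M$-Lipschitz on $\Xc$, and $\max\{LD,M\}\le R\delta$.
\end{defn}

Throughout, $\gamma\in(0,1/10]$ is an accuracy parameter and $\eta:=\gamma/L$. Our methods use the inexact proximal step of~\cite{sra}: for $0<s\le\eta$,
\[
y\in\pp_s^g(x-sG(x)),\qquad d:=(x-y)/s .
\]
Optimality of $y$ gives $d-G(x)\in\partial g(y)$. Hence $v:=d-G(x)+\nabla f(y)$ satisfies
\begin{equation}\label{eq.v}
v\in\partial\Phi(y),\qquad \sigma(y)\le\norm v,\qquad \norm{v-d}\le\delta+\gamma\norm d .
\end{equation}
Algorithm~\ref{alg.det} tries several stepsizes with each gradient and stops when it sees a short $d$.

\begin{algorithm}[h]\small
\caption{Deterministic splitting}\label{alg.det}
\begin{algorithmic}
\State Let $s_j:=\eta(1+\gamma)^{-j}$, and let $J$ be the least integer with $s_J\le\gamma\eta$. Set $x\gets x^0$.
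\Loop
\State Query $G(x)$. For $0\le j\le J$, pick $y_j\in\pp_{s_j}^g(x-s_jG(x))$ and set $d_j:=(x-y_j)/s_j$.
\State If some $\norm{d_j}\le(1+3\gamma)\delta$, return that $y_j$. Otherwise set $x\gets y_0$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
For nonconvex $g$ the usual descent inequality loses a factor of two. The smaller stepsizes recover it, by a discrete form of De Giorgi's variational interpolation~\cite[Ch.~3]{ambrosio}.

\begin{theorem}[Above twice the error]\label{thm.det}
Let $f$ and $h$ be possibly nonconvex, and let $\Delta:=\Phi(x^0)-\inf\Phi$. Algorithm~\ref{alg.det} makes at most $1+L\Delta/(\gamma\delta)^2$ queries and returns $y$ with $\sigma(y)\le(2+5\gamma)\delta$.
\end{theorem}
\begin{proof}
By~\eqref{eq.v}, the output has $\sigma(y)\le\delta+(1+\gamma)(1+3\gamma)\delta\le(2+5\gamma)\delta$. Consider an iteration that does not stop, and define
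\[
E(s):=\min_y\ \bigl(\ip{G(x)}{y-x}+\tfrac1{2s}\norm{y-x}^2+g(y)\bigr)\le g(x).
\]
Using $y_j$ as a competitor in $E(s_{j-1})$ gives $E(s_{j-1})\le E(s_j)-\frac{\gamma s_j}{2(1+\gamma)}\norm{d_j}^2$. Since $\gamma\sum_{j=1}^Js_j=\eta-s_J\ge(1-\gamma)\eta$, summing yields
\[
E(\eta)\le g(x)-\tfrac{\eta\delta^2}2\cdot\tfrac{(1-\gamma)(1+3\gamma)^2}{1+\gamma}\le g(x)-\tfrac{\eta\delta^2}2\bigl(1+\tfrac72\gamma\bigr).
\]
The Lipschitz bound on $\nabla f$ and~\eqref{eq.err} give
\[
\Phi(y_0)\le f(x)+E(\eta)+\eta\bigl(\delta\norm{d_0}-\tfrac{1-\gamma}2\norm{d_0}^2\bigr)\le f(x)+E(\eta)+\tfrac{\eta\delta^2}{2(1-\gamma)} .
\]
As $1/(1-\gamma)\le1+\frac32\gamma$, the objective drops by at least $\gamma\eta\delta^2=(\gamma\delta)^2/L$.
\end{proof}

To go below $2\delta$ we use fixed points, which requires a continuous version of the oracle. Put $r:=\gamma\delta/(2L)$.

\begin{lemma}[Interpolation]\label{lem.interp}
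Suppose every point of $C\subset\Xc$ is within distance $r$ of a finite set $A\subset\Xc$. Querying the points of $A$ yields a continuous map $\widetilde G$ on $C$ with $\norm{\widetilde G(x)-\nabla f(x)}\le(1+\gamma)\delta$.
\end{lemma}
\begin{proof}
Average the vectors $G(a)$, $a\in A$, with weights proportional to $(2r-\norm{x-a})_+$. Some weight is positive, and each vector with positive weight is within $\delta+2Lr$ of $\nabla f(x)$.
\end{proof}

\begin{corr}[Exhaustive search]\label{cor.brute}
If $g$ is convex, a deterministic algorithm finds $x$ with $\sigma(x)\le(1+\gamma)\delta$ using at most $(1+4LD/(\gamma\delta))^n$ queries.
\end{corr}
\begin{proof}
Apply Lemma~\ref{lem.interp} to an $r$-net of $\Xc$ with at most $(1+2D/r)^n$ points. By Brouwer's theorem, $x\mapsto\pp_1^g(x-\widetilde G(x))$ has a fixed point in $\Xc$. There $-\widetilde G(x)\in\partial g(x)$.
\end{proof}

\section{Removing the dimension: a randomized variant}\label{sec.rand}
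We now fix a convex instance of size $R$. An exact fixed point is more than we need. It is enough to find a step that hardly decreases $\Phi$.

\begin{lemma}[Non-descent implies stationarity]\label{lem.step}
If $x\in\Xc$, $\norm{\widetilde G-\nabla f(x)}\le(1+\gamma)\delta$ and $y=\pp_\eta^g(x-\eta\widetilde G)$, then
\[
\sigma(y)^2\le(1+3\gamma)\delta^2+\tfrac2\eta\bigl(\Phi(x)-\Phi(y)\bigr).
\]
\end{lemma}
\begin{proof}
Take $d$ and $v$ as in~\eqref{eq.v}, with error level $(1+\gamma)\delta$. By Cauchy--Schwarz,
\[
\norm{v-d}^2\le\bigl((1+\gamma)\delta+\gamma\norm d\bigr)^2\le\tfrac{(1+\gamma)^2}{1-\gamma^2}\delta^2+\norm d^2 .
\]
Thus $\norm v^2\le(1+3\gamma)\delta^2+2\ip vd$. Convexity gives $\eta\ip vd\le\Phi(x)-\Phi(y)$.
\end{proof}

The difficulty is that $\Phi$ cannot be evaluated. We rely on a geometric fact: from a given point, a Lipschitz convex function can decrease appreciably in only a few nearly orthogonal directions. So we arrange for $x$ to be an average of reference points $z$, from each of which $y$ lies in a new direction. Then $\Phi(y)$ is rarely much below the values $\Phi(z)$, and by Jensen's inequality it is rarely much below $\Phi(x)$.

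Given $\beta\in(0,1)$, set
\begin{equation}\label{eq.par}
\epsilon:=\frac{\gamma^2}{6R^2},\qquad m:=\Bigl\lfloor\frac1{3\epsilon^4}\Bigr\rfloor,\qquad \frac1\lambda:=\Bigl\lceil\frac1{\beta\epsilon^3}\Bigr\rceil,\qquad N:=\lambda^{-m-1},\qquad q:=\Bigl\lceil\frac{4R^2}{\gamma^2}\Bigr\rceil .
\end{equation}
The reference points form a growing tree with root $x^0$ at depth $0$. We use the same letter for a node and its location in $\Xc$. Each node $z$ has a list $Y_z$ of points of $\Xc$, initially empty. It has one child, located at $z+\epsilon^2(y'-z)$, for each entry $y'\in Y_z$. Let $Z$ be the set of nodes of depth at most $m$. For $y\in\Xc$ and $z\in Z$ define
\begin{equation}\label{eq.w}
w_z(y):=\prod_{y'\in Y_z}\bigl(2\epsilon^2D^2-\ip{y-z}{y'-z}\bigr)_+,\qquad p_z(y):=\frac{w_z(y)}{\sum_{z'\in Z}w_{z'}(y)} ,
\end{equation}
where an empty product is $1$. Algorithm~\ref{alg.rand} uses these weights.

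\begin{algorithm}[h]\small
\caption{Randomized splitting}\label{alg.rand}
\begin{algorithmic}
\State Start from the tree whose only node is $x^0$.
\For{$k=1,\dots,N$}
\State Query all averages of $q$ nodes of $Z$ (repeats allowed). Interpolate to get $\widetilde G_k$ on $\conv Z$.
\State Let $\mathcal T_k(x):=\pp_\eta^g(x-\eta\widetilde G_k(x))$.
\State Find $x^k\in\conv Z$ such that $y^k:=\mathcal T_k(x^k)$ satisfies $x^k=\sum_{z\in Z}p_z(y^k)\,z$.
\State Draw a node $z^k$ with probabilities $p_z(y^k)$, and let $\ell$ be its depth.
\State With probability $\lambda^{m-\ell}$, append $y^k$ to $Y_{z^k}$ and create the corresponding child.
\EndFor
\State Return $y^k$ for a uniformly random $k\in\{1,\dots,N\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
We first check that each step can be carried out.

\begin{lemma}[Well-posedness]\label{lem.well}
Algorithm~\ref{alg.rand} is well defined and makes at most $N^{q+1}$ queries.
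\end{lemma}
\begin{proof}
Fix $y\in\Xc$. If $w_z(y)=0$, some $y'\in Y_z$ has $\ip{y-z}{y'-z}\ge2\epsilon^2D^2$. The corresponding child $z'$ then satisfies
\[
\norm{y-z'}^2\le\norm{y-z}^2-4\epsilon^4D^2+\epsilon^4D^2=\norm{y-z}^2-3\epsilon^4D^2 .
\]
Since $\norm{y-x^0}\le D$, at most $m$ such moves are possible from the root, as in the perceptron argument. So some $z\in Z$ has $w_z(y)>0$, and each $p_z$ is continuous on $\Xc$.

Next we use Maurey's sampling argument~\cite{pisier}. Write $x\in\conv Z$ as the mean of a random node. The average of $q$ independent copies has mean squared distance at most $D^2/q\le r^2$ from $x$. Hence Lemma~\ref{lem.interp} applies, and $\mathcal T_k:\conv Z\to\Xc$ is continuous. The map $x\mapsto\sum_zp_z(\mathcal T_k(x))\,z$ is then a continuous self-map of $\conv Z$, and Brouwer's theorem provides $x^k$. Finding it needs no further queries. Finally, $|Z|\le N$ in every round, so each round makes at most $N^q$ queries.
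\end{proof}

Call $y$ \emph{low for} $z$ if $\Phi(y)<\Phi(z)-2\epsilon MD$. This notion is used only in the analysis.

\begin{lemma}[Few low entries]\label{lem.few}
At all times, fewer than $1/(2\epsilon^2)$ entries of $Y_z$ are low for $z$.
\end{lemma}
\begin{proof}
A point is appended to $Y_z$ only when its weight $w_z$ is positive. So any two entries $y,y'$ satisfy $\ip{y-z}{y'-z}<2\epsilon^2D^2$. Suppose $j\ge1$ entries are low, and let $\bar y$ be their mean. By convexity $\bar y$ is low too, so the Lipschitz bound gives $\norm{\bar y-z}>2\epsilon D$. Expanding the square,
\[
4\epsilon^2D^2<\norm{\bar y-z}^2\le D^2/j+2\epsilon^2D^2 .\qedhere
\]
\end{proof}

Each new entry creates a new node, which may collect low entries of its own. The depth-dependent probabilities $\lambda^{m-\ell}$ make this cost negligible, as the next lemma shows.

\begin{lemma}[Blind non-descent]\label{lem.blind}
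For the uniformly random index $k$,
\[
\Pr\bigl[\Phi(x^k)-\Phi(y^k)>3\epsilon MD\bigr]\le\beta .
\]
\end{lemma}
\begin{proof}
For $0\le\ell\le m$, let $a_\ell$ be the expected number of rounds in which $z^k$ has depth $\ell$. Let $b_\ell$ be the expected number of those rounds in which $y^k$ is also low for $z^k$. Then $\sum_\ell a_\ell=N$.

The coin for appending is tossed after $y^k$ and $z^k$ are fixed. So the expected final number of nodes of depth $\ell\ge1$ is $\lambda^{m-\ell+1}a_{\ell-1}$. Likewise, the expected number of low entries in all lists at depth $\ell$ is $\lambda^{m-\ell}b_\ell$. Lemma~\ref{lem.few} therefore gives
\[
b_0\le\frac{\lambda^{-m}}{2\epsilon^2}=\frac{\lambda N}{2\epsilon^2},\qquad b_\ell\le\frac{\lambda a_{\ell-1}}{2\epsilon^2}\quad(\ell\ge1),\qquad\text{so}\qquad\sum_\ell b_\ell\le\frac{\lambda N}{\epsilon^2}.
\]
Let $\pi_k$ be the sum of $p_z(y^k)$ over the nodes $z$ for which $y^k$ is low. This is the conditional probability that $y^k$ is low for $z^k$, so $\sum_k\mathbb E\,\pi_k=\sum_\ell b_\ell$. For uniform $k$, Markov's inequality gives $\Pr[\pi_k>\epsilon]\le\lambda/\epsilon^3\le\beta$. On the other hand, the equation defining $x^k$ and Jensen's inequality give
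\[
\Phi(x^k)-\Phi(y^k)\le\sum_zp_z(y^k)\bigl(\Phi(z)-\Phi(y^k)\bigr)\le2\epsilon MD+\pi_kMD .\qedhere
\]
\end{proof}

\begin{theorem}[Down to the error level]\label{thm.rand}
On every convex instance of size $R$, in any dimension, Algorithm~\ref{alg.rand} returns $y$ with
\[
\Pr\bigl[\sigma(y)\le(1+2\gamma)\delta\bigr]\ge1-\beta ,
\]
using at most $(R/(\gamma\beta))^{O(R^{10}/\gamma^{10})}$ queries.
\end{theorem}
\begin{proof}
Since $LMD\le R^2\delta^2$, we have $\frac2\eta\cdot3\epsilon MD\le\gamma\delta^2$. By Lemmas~\ref{lem.step} and~\ref{lem.blind}, $\sigma(y)^2\le(1+4\gamma)\delta^2$ with probability at least $1-\beta$. The query bound follows from Lemma~\ref{lem.well} and~\eqref{eq.par}.
\end{proof}

Lemma~\ref{lem.blind} uses nothing about the maps $\mathcal T_k$ except continuity. It can be compared with the expected fixed points of~\cite{zhang}, which control linear test functions in expectation. Here convex test functions are controlled with high probability. Solving an interpolated fixed-point equation in each round is a device from calibration~\cite{kakade}.

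\section{Lower bounds for strongly convex problems}\label{sec.low}
We now show that the polynomial dependence on $1/\beta$ is necessary, and that deterministic methods need exponentially many queries. Replacing $f(x)$ by $\delta^2f(x/\delta)$ and rescaling $\Xc$ lets us assume $\delta=1$.

We need the hardness of Brouwer's problem~\cite{hirsch,rubinstein} in the following form. Appendix~\ref{app} gives a proof.

\begin{lemma}[Hard field]\label{lem.field}
There are absolute constants $\Lambda\ge1$, $c_0>0$ and $d_0$ such that for every $d\ge d_0$ there is a random map $u:\reals^d\to\reals^d$ with the following properties.
\begin{enumerate}
\item The map $u$ is $\Lambda$-Lipschitz, $\norm{u}\le1$, and $u(\xi)=\xi/\norm\xi$ for $\norm\xi\ge1$.
\item For any algorithm making at most $e^{c_0d}$ queries to $u$, with probability at least $1/2$ all answers are unit vectors.
\end{enumerate}
\end{lemma}

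The oracle will report a field of norm close to $1$. We want the true gradient to be twice this field near the algorithm's output. With one copy of $u$, convexity would force that slope to persist into regions where $u$ points elsewhere, violating~\eqref{eq.err}. We therefore use many copies at separated scales, arranged so that at each point at most one copy has a large error.

Fix $K\in(1,2)$ and set
\[
\theta:=(2-K)/9,\qquad B:=\lceil9/\theta^2\rceil,\qquad a:=(1-3\theta)/\sqrt B,\qquad \varrho:=\theta/\Lambda .
\]
Let $r_j:=\omega^{j-1}$ for $1\le j\le B$, where $\omega\in(0,1)$ will depend only on $K$. For $n\ge Bd$, write $x=(x_0,x_1,\dots,x_B)$ with $x_1,\dots,x_B\in\reals^d$, and put $\xi_j:=x_j/r_j$. The oracle is
\begin{equation}\label{eq.G}
G(x):=\nabla Q(x)+a\bigl(0,u(\xi_1),\dots,u(\xi_B)\bigr),\qquad Q(x):=\frac{a\theta}2\Bigl(\norm{x_0}^2+\sum_{j=1}^B\frac{\norm{x_j}^2}{r_j}\Bigr).
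\end{equation}

Fix a smooth bounded $\psi:\reals\to\reals$ with $0\le\psi'\le1$, $\psi'=1$ on $[-1,1]$, and $|\psi''|\le\theta/8$. Fix a cutoff $\chi(\xi)\in[0,1]$ that equals $1$ for $\norm\xi\le\varrho/2$ and $0$ for $\norm\xi\ge\varrho$. We take it to be the same smooth function of $\norm\xi^2$ in every dimension. For a \emph{target} $\zeta=(\zeta_1,\dots,\zeta_B)\in(\reals^d)^B$, define
\begin{equation}\label{eq.f}
f_\zeta(x):=Q(x)+2a\sum_{j=1}^Br_jF_j(\xi),\qquad F_j(\xi):=\psi\bigl(\ip{u(\zeta_j)}{\xi_j-\zeta_j}\bigr)\prod_{i=1}^{j-1}\chi(\xi_i-\zeta_i).
\end{equation}
The function $f_\zeta$ is $C^\infty$, and $G$ does not depend on $\zeta$. The first and second block derivatives of each $F_j$ have operator norm at most a constant $C_0$ depending only on $K$. In particular, $C_0$ is independent of $\omega$, $d$, $u$ and $\zeta$. Choose $\omega$ so small that
\begin{equation}\label{eq.om}
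2BC_0\,\omega\le\theta\qquad\text{and}\qquad 2B^3C_0\sqrt\omega\le\theta/4 .
\end{equation}

\begin{lemma}[Strong convexity]\label{lem.sc}
With $H:=\nabla^2Q$, we have $\frac12H\preceq\nabla^2f_\zeta\preceq\frac32H$ on $\reals^n$. Hence $f_\zeta$ has condition number at most $3\omega^{1-B}$.
\end{lemma}
\begin{proof}
Consider $H^{-1/2}(\nabla^2f_\zeta-H)H^{-1/2}$. The $j$th term of~\eqref{eq.f} contributes only to the blocks $(i,l)$ with $1\le i,l\le j$, where it contributes
\[
\frac2\theta\cdot\frac{r_j}{\sqrt{r_ir_l}}\,\nabla^2_{\xi_i\xi_l}F_j .
\]
The contributions with $i=l=j$ form a block diagonal matrix of norm at most $\frac2\theta\sup|\psi''|\le\frac14$. There are at most $B^3$ others, and each has $r_j/\sqrt{r_ir_l}\le\sqrt\omega$. By~\eqref{eq.om}, their total norm is at most $\frac14$.
\end{proof}

\begin{lemma}[Bounded error]\label{lem.cons}
For every $\zeta$ and every $x\in\reals^n$, $\norm{\nabla f_\zeta(x)-G(x)}\le1$.
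\end{lemma}
\begin{proof}
Block $0$ of the difference vanishes. For $i\ge1$, block $i$ equals
\[
a\bigl(2t_iu(\zeta_i)-u(\xi_i)\bigr)+2a\sum_{j>i}\frac{r_j}{r_i}\nabla_{\xi_i}F_j,\qquad t_i:=\psi'\bigl(\ip{u(\zeta_i)}{\xi_i-\zeta_i}\bigr)\prod_{l=1}^{i-1}\chi(\xi_l-\zeta_l)\in[0,1].
\]
The sums over $j>i$ together form a vector of norm at most $2aB^{3/2}C_0\omega\le\theta$. To bound the first terms, let $i^*$ be the first index with $\norm{\xi_i-\zeta_i}>\varrho$, or $B+1$ if there is none.
\begin{itemize}
\item For $i<i^*$ we have $\norm{u(\xi_i)-u(\zeta_i)}\le\theta$, so $\norm{2t_iu(\zeta_i)-u(\xi_i)}\le|2t_i-1|+\theta\le1+\theta$.
\item For $i=i^*$ this norm is at most $3$.
\item For $i>i^*$ we have $t_i=0$, so it is at most $1$.
\end{itemize}
Since $3\le\theta\sqrt B$, the total error is at most
\[
a\bigl(\sqrt B(1+\theta)+3\bigr)+\theta\le(1-3\theta)(1+2\theta)+\theta\le1 .\qedhere
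\]
\end{proof}

Take $h\equiv0$ and $x^0=0$, and let $\Xc$ be the ball of radius $R_0:=2+4/(a\theta)$ about the origin. By the last two lemmas, these are convex instances whose size depends only on $K$.

\begin{lemma}[Large residual near the target]\label{lem.large}
Let $x\in\Xc$ satisfy $\norm{u(\xi_j)}=1$ and $\norm{\xi_j-\zeta_j}\le\varrho/2$ for $1\le j\le B$. Then $\norm{\rho(x)}>K$ for the objective $f_\zeta$.
\end{lemma}
\begin{proof}
At $x$ all cutoffs equal $1$ and have zero gradient, and $\psi'=1$. So block $j$ of $\nabla f_\zeta(x)$ is $a(\theta\xi_j+2u(\zeta_j))$. Either $\norm{\xi_j}\le1$ or $u(\xi_j)=\xi_j/\norm{\xi_j}$, and in both cases $\norm{\theta\xi_j+2u(\xi_j)}\ge2-\theta$. Replacing $u(\xi_j)$ by $u(\zeta_j)$ costs at most $\theta$. Therefore
\[
\norm{\nabla f_\zeta(x)}\ge(1-3\theta)(2-2\theta)\ge2-8\theta>K .
\]
If $x-\nabla f_\zeta(x)\in\Xc$, then $\rho(x)=\nabla f_\zeta(x)$ and we are done. Otherwise the projection of this point is $y=t(x-\nabla f_\zeta(x))$, with $0<t<1$ and $\norm y=R_0$. If $\norm x\le R_0-2$, then $\norm{x-y}\ge2$. If $\norm x>R_0-2$, then $\norm{\nabla f_\zeta-\nabla Q}\le2$ gives $\ip{\nabla f_\zeta(x)}{x/\norm x}\ge a\theta\norm x-2\ge2$. Hence $\ip y{x/\norm x}\le\norm x-2$, and again $\norm{x-y}\ge2$.
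\end{proof}

\begin{theorem}[Below twice the error]\label{thm.low}
For every $K\in(1,2)$ there are $\kappa,R_K,c>0$ with the following property. Consider the convex instances of size $R_K$ in $\reals^n$ in which $h\equiv0$, $\Xc$ is a ball, and $f$ is $C^\infty$ and strongly convex with condition number at most $\kappa$. Let $0\le\beta\le1/4$. Any algorithm that achieves $\norm{\rho}\le K\delta$ with probability at least $1-\beta$ on each such instance makes at least
\[
c\,\min\{2^n,1/\beta\}^c-1
\]
queries.
\end{theorem}
\begin{proof}
Suppose the algorithm makes at most $N$ queries. Let $d\ge d_0$ satisfy $Bd\le n$ and $B(N+1)\le e^{c_0d}$. Draw $u$ from Lemma~\ref{lem.field}. Independently, draw each $\zeta_j$ uniformly from the ball of radius $1+R_0/r_B$. Run the algorithm on $f_\zeta$ with the oracle~\eqref{eq.G}, which is valid by Lemma~\ref{lem.cons}. Call its output $x\in\Xc$.

Each query to $G$ costs $B$ queries to $u$, and $B$ more evaluate $u$ on the blocks of $x$. So with probability at least $1/2$, $\norm{u(\xi_j)}=1$ for all $j$. The target is independent of $(u,x)$, and $\norm{\xi_j}\le R_0/r_B$. Given $(u,x)$, the event that $\norm{\xi_j-\zeta_j}\le\varrho/2$ for all $j$ thus has probability
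\[
\Bigl(\frac{\varrho/2}{1+R_0/r_B}\Bigr)^{Bd}=:e^{-C_1d},
\]
where $C_1>0$ depends only on $K$. By Lemma~\ref{lem.large}, the algorithm fails on some instance with probability at least $\frac12e^{-C_1d}$.

Now let $d\ge0$ be the largest integer with $Bd\le n$ and $e^{-C_1d}>2\beta$. Then
\[
d+1\ge\min\{n/B,\ \log(1/\beta)/(2C_1)\}.
\]
If $d\ge d_0$, the argument above forces $B(N+1)>e^{c_0d}$, which gives the claim. If $d<d_0$, then $\min\{2^n,1/\beta\}$ is bounded in terms of $K$, and the claim is trivial for small $c$.
\end{proof}

We can now state the classification announced in Table~\ref{tab}.

\begin{theorem}[Complexity of the error floor]\label{thm.main}
Fix $K>0$ and $R$, with $R$ sufficiently large in terms of $K$. For $0\le\beta\le1/4$, let $N(n,\beta)$ be the least number of queries with which an algorithm achieves $\sigma\le K\delta$ with probability at least $1-\beta$ on every convex instance of size $R$ in $\reals^n$. There are $c,C>0$, depending only on $K$ and $R$, such that:
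\begin{enumerate}
\item if $K>2$, then $N(n,\beta)\le C$;
\item if $1<K<2$, then $c\min\{2^n,1/\beta\}^c-1\le N(n,\beta)\le\min\{2^n,1/\beta\}^C$;
\item if $K<1$, then $N(n,\beta)=\infty$.
\end{enumerate}
The bounds for $\beta=0$ also hold for deterministic algorithms.
\end{theorem}
\begin{proof}
Part 1 follows from Theorem~\ref{thm.det}, since $L\Delta\le R^2\delta^2$. Part 2 combines Corollary~\ref{cor.brute} with Theorems~\ref{thm.rand} and~\ref{thm.low}.

For part 3, take $\delta=1$, a unit vector $e$, $f_\pm(x)=\frac12\norm x^2\pm\ip ex$ and $G(x)=x$, on the ball of radius $5$. The last paragraph of the proof of Lemma~\ref{lem.large} gives $\sigma\ge\norm\rho\ge\min\{\norm{\nabla f_\pm},2\}$ in the same way. The two gradients differ by $2e$, so no output succeeds for both functions. The oracle is the same for both, so the algorithm fails on one of them with probability at least $1/2$.
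\end{proof}

\section{Illustrative applications}
\paragraph{Incremental splitting with a nonconvex regularizer.}
Let $f=\sum_{t=1}^Tf_t$, where each $\nabla f_t$ is $L_0$-Lipschitz and bounded by $M_0$ on $\Xc$. Starting at $x^{(1)}=x$, make one pass of projected incremental gradient steps with a constant stepsize $\alpha$. As in~\cite{sra}, use $G(x):=\sum_t\nabla f_t(x^{(t)})$. Since $\norm{x^{(t)}-x}\le\alpha M_0(t-1)$, condition~\eqref{eq.err} holds with $\delta=\alpha L_0M_0T(T-1)/2$. Theorem~\ref{thm.det} then gives an incremental method with nonvanishing stepsizes and a guaranteed output for any lsc $h$, including sparsity and rank constraints. Our lower bounds do not apply to this structured error.

\paragraph{One model for many clients.}
Suppose $T$ clients have convex objectives $f_t+g$ of size $R$, with a common constant $L$. Suppose also that at each $x$ their gradients lie in some ball of radius $\delta$. Minimizing the average can leave many clients with a residual well above $\delta$. For example, if $f_t(x)=\frac12\norm x^2\pm\delta\ip ex$ and one tenth of the clients have the minus sign, those clients have gradient norm $1.8\delta$ at the minimizer.

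Instead, let $G(x)$ be the center of the smallest ball containing the gradients. This one oracle is valid for every client, so Theorem~\ref{thm.rand} applies to each client on the same run. The expected fraction of clients with residual above $(1+2\gamma)\delta$ is at most $\beta$. The number of gradient rounds depends on neither $n$ nor $T$.

\section{Discussion}
For convex composite problems, the smallest residual reachable at a dimension-free cost is $2\delta$ for deterministic methods and $\delta$ for randomized ones, up to arbitrarily small slack. Between these values, the cost of confidence is polynomial in $1/\beta$ until it becomes exponential in the dimension, as for exhaustive search.

These are statements about gradient queries. Algorithm~\ref{alg.rand} is not practical: its exponent is large, and each round solves a fixed-point problem, although one whose dimension is bounded independently of $n$. The condition number in Theorem~\ref{thm.low} grows rapidly as $K$ approaches $2$. We have not treated the endpoints $K=1$ and $K=2$. The main remaining question is whether the exponent of $1/\beta$ must grow with $R$ and $1/\gamma$, or whether some method is polynomial in all three.

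\appendix
\section{Proof of Lemma~\ref{lem.field}}\label{app}
We build a map without approximate fixed points in the manner of Lin and Sternfeld~\cite{lin}, and hide it along random directions as in~\cite{woodworth,carmon}. Write $[t]:=\min\{1,t_+\}$.

\paragraph{A map on sequences.}
Let $\mathcal C$ be the set of sequences $b=(b_i)_{i\ge1}$ in $[0,1]$ whose support is contained in two consecutive indices, with the sup norm. It is a union of unit squares. For $s\ge1$ define $p(s)\in\mathcal C$ by $p(s)_i:=[2-2|s-i|]$. The curve $p$ is $2$-Lipschitz, and $p(s),p(s')$ have disjoint supports when $|s-s'|\ge2$. Each nonzero $b\in\mathcal C$ is uniquely $rp(s)$ with $r=\norm b_\infty$. Put $\nu:=[s-3]$ and $s^-:=\max\{1,s-3\}$. Define $S(0):=p(1)$ and
\[
S(b):=\begin{cases}
(1-4r\nu)\,p(1), & 0<r\le\frac14,\\
(1-(2-4r)\nu)\,p(s^-), & \frac14\le r\le\frac12,\\
p\bigl(s^-+(4r-2)(s+2-s^-)\bigr), & \frac12\le r\le\frac34,\\
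p(s+2), & \frac34\le r\le1.
\end{cases}
\]
The formulas agree on overlaps; at $r=\frac14$ this is because either $\nu=1$ or $s^-=1$. We need three properties.

(a) \emph{$S$ is Lipschitz.} On the square with indices $i,i+1$ we have $s=i+\frac12+(b_{i+1}-b_i)/(2r)$. Hence $r|s-s'|\le2\norm{b-b'}_\infty$ on that square. Since also $s+2-s^-\le5$, the map $S$ is Lipschitz on each square with one absolute constant. For general $b,b'$, pass through their coordinatewise minimum. It shares a square with each of them and is within $\norm{b-b'}_\infty$ of each.

(b) \emph{$\norm{S(b)-b}_\infty\ge\frac15$.} This is clear for $b=0$. Otherwise write $S(b)=\tilde rp(\tilde s)$ as in the formula. If $r\ge\frac34$, the supports are disjoint and the distance is $1$. If $r\le\frac34$ and $\tilde r=1$, the distance is at least $\frac14$. In the remaining case $r<\frac12$ and $s>3$, so $\tilde s\le s-2$. The distance is then $\max\{r,\tilde r\}\ge\max\{r,1-4r\}\ge\frac15$.

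(c) \emph{If $b$ vanishes beyond index $k\ge0$, then $S(b)$ vanishes beyond index $k+2$.} Indeed, for $b\ne0$ we have $\tilde s\le s+2\le k+2$.

\paragraph{The field.}
Let $\tau:=1/40$ and $N:=\lfloor e^{c_0d}\rfloor$. Draw $z_1,\dots,z_{2N+2}$ independently and uniformly from the unit sphere of $\reals^d$. For $0\le k\le2N$, let $e_k(x)$ be the maximum of $\tau$ and all numbers $\min\{\ip x{z_i},\ip x{z_j}\}$ with $i,j\le k$ and $|i-j|\ge2$. Set
\[
b^k(x)_i:=[\ip x{z_i}-e_k(x)]\quad(i\le k),\qquad b^k(x)_i:=0\quad(i>k).
\]
No two nonadjacent entries are positive, so $b^k$ is a $2$-Lipschitz map into $\mathcal C$. Define
\[
W_k(x):=x-[4-\norm x]\sum_iS(b^k(x))_i\,z_i,\qquad u_k(\xi):=\frac{W_k(4\xi)}{\max\{\tau,\norm{W_k(4\xi)}\}},\qquad u:=u_{2N}.
\]
The sum has at most two nonzero terms, so its norm is at most $2$, and by (a) it is Lipschitz with an absolute constant. This gives property 1.

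\paragraph{Hardness.}
Consider a modified run in which the $t$th query $\xi_t$ is answered by $u_{2t-2}(\xi_t)$. By (c), this map depends only on $z_1,\dots,z_{2t}$. Hence $x_t:=4\xi_t$ is independent of each $z_i$ with $i>2t-2$. A uniform unit vector $z$ satisfies $\Pr[\ip zw>\alpha]\le e^{-d\alpha^2/2}$ for each fixed unit vector $w$ and $\alpha>0$. For small $c_0$ and large $d_0$, a union bound over $O(N^2)$ events shows that with probability at least $1/2$,
\[
|\ip{z_i}{z_j}|\le\tau\quad(i\ne j),\qquad \ip{x_t}{z_i}\le\tau\quad(t\le N,\ \norm{x_t}\le4,\ i>2t-2).
\]
On this event $b^{2N}(x_t)=b^{2t-2}(x_t)$ whenever $\norm{x_t}\le4$, and all the $W_k$ agree when $\norm{x_t}>4$. By induction on $t$, the modified run coincides with the true run.

Suppose that on this event some answer is not a unit vector, so that $\norm{W_{2N}(x_t)}<\tau$. Put $b:=b^{2N}(x_t)$. Then $\norm{x_t}<3$, and $x_t$ is within $\tau$ of $\sum_iS(b)_iz_i$. Hence $|\ip{x_t}{z_i}-S(b)_i|\le3\tau$ for every $i\le2N$. Since $S(b)\in\mathcal C$, it follows that $e_{2N}(x_t)\le3\tau$. By (c), $S(b)$ vanishes beyond index $2t\le2N$. Therefore $\norm{b-S(b)}_\infty\le6\tau<\frac15$, contradicting (b). This proves property 2.\qed

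\end{document}
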